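# Pole Spread Sets the Stability Threshold of Primal-Dual Time-Distributed MPC for Hyperbolic Unstable Plants

Claude

*Autonomous unpublished manuscript*

***Abstract*— For an unstable plant, the condition number of condensed Model Predictive Control (MPC) grows exponentially with the horizon $N$. This paper asks how much of that growth the closed loop has to pay for. We study the regularized primal-dual gradient optimizer on linear plants with no poles on the unit circle, for long horizons. Over constant step sizes in the usual range, the least number of iterations per sample that gives local stability is of exact order $\mathrm{cond}(A_u^N)^2$, where $A_u$ is the unstable part of the plant. With a single unstable pole, one iteration suffices, although the classical step size $2/(L+\eta)$ needs exponentially many. With a shifted warm start and steps up to $1/L$, the same order is needed, and attained, for attracting a compact neighborhood of the origin anywhere inside the null controllable region under hard input constraints. Enforcing state constraints can require order $\|A_u^N\|^2$ iterations, which is exponentially more.**

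***Index Terms*— Predictive control, Time-distributed optimization, Stability analysis, Primal-dual methods, Unstable systems**

## I. Introduction

Model Predictive Control (MPC) requires the solution of an optimization problem at every sample. Time-distributed Optimization (TDO) performs only $\ell$ solver iterations per sample and carries the unfinished estimate forward. Plant and solver then form one dynamical system, and $\ell$ must be large enough to make it stable.

The usual analysis combines a contraction estimate for the solver with a small-gain or Lyapunov argument [1]–[4]. For gradient methods, the contraction becomes effective when $\ell$ is comparable to the condition number, or to its square root with acceleration [4], [5]. For the condensed problem of an unstable plant, both are exponential in the horizon. Few-iteration guarantees exist in other settings, such as feasible descent with terminal constraints [6], relaxed barrier costs [7], and real-time proximal gradient schemes for input constraints [8]. Prestabilization removes the exponential growth [9], but turns the input constraints into coupled ones.

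Skibik and Nicotra [1] apply TDO with a regularized primal-dual gradient method. They observe that lengthening the horizon can destabilize the loop, and attribute this to the powers of $A$ in the condensed problem. They also report that 7500 iterations stabilize their example, while $5\cdot10^7$ are needed to enforce its constraints. This raises a question: *does the stability threshold really follow the condition number, or is it a different quantity?*

It is a different quantity. Suppose that no pole lies on the unit circle, and that the unstable poles have moduli between $\rho_{\min}$ and $\rho_{\max}$. At a fixed regularization, the condition number grows at the exponential rate $\rho_{\max}^{2N}$. We prove the following for long horizons.

1. For the scheme of [1] with a well-chosen constant step, the threshold for local stability grows at the exact rate $(\rho_{\max}/\rho_{\min})^{2N}$. We determine it up to a constant factor (Corollary 1).
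2. With one unstable pole, the step $1/L_\Phi$ is locally stabilizing with one iteration. The step selected in [1], about twice as long, needs order $\rho_{\max}^{2N}$ iterations (Proposition 1).
3. With a shifted warm start and steps up to $1/L_\Phi$, the same threshold governs attraction of compact neighborhoods of the origin in the null controllable region. Here input saturation and the multipliers may be active (Corollary 2).
4. For such steps, state constraint satisfaction can require order $\rho_{\max}^{2N}$ iterations (Theorem 4).

Two known ideas are used. The Hessian of an unstable plant has a few diverging eigenvalues and a bounded remainder [10, Ch. 11]. Also, zeroing the unstable modes at the end of the horizon is stabilizing [11], [12]. What is new, to our knowledge, is that the warm-started solver is stabilizing once it resolves only the diverging eigenvalues, and that it cannot do with less.

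### A. Notation

Norms are Euclidean, $\|v\|_H^2=v^*Hv$, and $\Pi$ denotes projection. The letter $c$ denotes positive constants that may change from line to line. They depend on the plant, weights and constraint sets, but not on the horizon, the steps, $\ell$ or $\epsilon$. We write $a\asymp b$ if $a/c\le b\le ca$. Vector inequalities and absolute values are componentwise.

## II. Problem Setting

Consider the plant
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m. \tag{1}$$
Given $x$ and $\mu=(\mu_0,\dots,\mu_{N-1})$, let $\xi=(\xi_0,\dots,\xi_N)$ be the predicted trajectory from $\xi_0=x$. MPC minimizes
$$f(\mu,x)=\tfrac12\|\xi_N\|_P^2+\tfrac12\sum_{i=0}^{N-1}\big(\|\xi_i\|_Q^2+\|\mu_i\|_R^2\big)=\tfrac12\mu^TH\mu+\mu^TGx+f(0,x)$$
subject to $\mu_i\in\mathcal U$ and $\xi_i\in\mathcal X$ for $i<N$, and $\xi_N\in\mathcal X_N$. The data below do not depend on $N$, and the assumptions hold throughout.

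**Assumption 1.** *The sets $\mathcal U$, $\mathcal X$, $\mathcal X_N$ are polyhedra with the origin in their interior, and $\mathcal U$ is bounded.*

**Assumption 2.** *The pair $(A,B)$ is stabilizable, $R\succ0$, $Q\succeq0$, $P\succeq0$, and $(A,Q)$ is observable.*

**Assumption 3.** *The matrix $A$ has $r\ge1$ eigenvalues outside the unit circle, counted with multiplicity, and none on it.*

Choose coordinates $x=(x^u,x^s)$ in which $A=\mathrm{diag}(A_u,A_s)$, with $A_u^{-1}$ and $A_s$ Schur. Partition $B$ accordingly, so that $(A_u,B_u)$ is controllable. Define
$$\bar\sigma=\|A_u^N\|,\qquad \underline\sigma=\|A_u^{-N}\|^{-1},\qquad \chi_N=(\bar\sigma/\underline\sigma)^2 .$$
Then $\underline\sigma$ grows exponentially, and $\chi_N^{1/(2N)}\to\rho_{\max}/\rho_{\min}$ by Gelfand's formula. We always take $N\ge n$.

## III. Optimization Strategy

### A. The Primal-Dual Iteration

Stack the stage and terminal constraints as $y(\mu,x):=E\mu+Fx\le d$. There are at most $cN$ rows, and $d>0$. With $z=(\mu,\lambda)$ and a regularization $\epsilon\in[0,1]$, the iteration of [1] is
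$$\begin{aligned}\mu^{j+1}&=\Pi_{\mathcal U^N}\big(\mu^j-\alpha(H\mu^j+Gx+E^T\lambda^j)\big),\\ \lambda^{j+1}&=\Pi_{\ge0}\big(\lambda^j+\alpha(y(\mu^j,x)-d-\epsilon\lambda^j)\big).\end{aligned}\tag{2}$$
Let $\mathcal T^\ell(z,x)$ be the result of $\ell$ iterations. The coupled system is
$$z_k=\mathcal T^\ell(\hat z_k,x_k),\qquad x_{k+1}=Ax_k+B\Xi z_k, \tag{3}$$
where $\Xi$ selects $\mu_0$. We consider two warm starts.

- The *held* warm start is $\hat z_{k+1}=z_k$, as in [1].
- The *shifted* warm start is $\hat z_{k+1}=Jz_k$. The map $J$ drops the first stage of $\mu$ and $\lambda$, appends zeros, and resets the terminal multipliers to zero.

The step sizes in [1] lie below $2/L_\Phi$, where
$$L_\Phi=\|\bar H\|,\qquad \bar H=\begin{bmatrix}H&E^T\\-E&\epsilon I\end{bmatrix}.$$
We write $\tau$ for the sum of the steps taken in one sample, so $\tau=\alpha\ell$ for a constant step.

**Remark 1.** No contraction estimate for (2) is used below. In particular, we do not rely on [1, Thm. 1], whose bound on $\|I-\alpha\bar H\|$ is valid for symmetric matrices but not in general.

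### B. Structure of the Condensed Problem

Let
$$M=\begin{bmatrix}A_u^{-1}B_u&\cdots&A_u^{-N}B_u\end{bmatrix},\qquad e(\mu,x)=x^u+M\mu,$$
so that $\xi_N^u=A_u^Ne(\mu,x)$. By controllability, the eigenvalues of $MM^T$ lie in $[1/c,c]$. Let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $H$, and put $S=-H^{-1}G$. Then
$$f(\mu,x)=f(Sx,x)+\tfrac12\|\mu-Sx\|_H^2. \tag{4}$$

**Lemma 1.** *The following hold, for some constant $c_0$ independent of $N$.*

1. $f(\mu,x)\asymp\|\xi\|^2+\|\mu\|^2\asymp\|A_u^Ne(\mu,x)\|^2+\|\mu\|^2+\|x^s\|^2$, *and* $\|y(\mu,x)\|^2\le c_0f(\mu,x)$.
2. $h_1\asymp\bar\sigma^2$, $h_r\asymp\underline\sigma^2$, *and* $h_i\asymp1$ *for* $i>r$. *Moreover,* $h_1\le L_\Phi\le h_1+c$.
3. $f(Sx,x)\le c\|x\|^2$ *and* $\|S\|\le c$.

*Proof:* 1) For $i\le N-n$, observability bounds $\|\xi_i\|^2$ by a constant times the cost of stages $i,\dots,i+n-1$. The remaining states are at most $n$ steps from $\xi_{N-n}$. This gives the first equivalence and the bound on $y$. For the second, write
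$$\xi_i^u=A_u^{i-N}\xi_N^u-\sum_{j=i}^{N-1}A_u^{i-j-1}B_u\mu_j,$$
and propagate $\xi^s$ forward from $x^s$. Both convolution kernels decay geometrically, so Young's inequality bounds $\|\xi\|$ as claimed. The reverse bound holds because $\xi_N^u$ and $x^s$ are components of $\xi$.

2) By 1), $\mu^TH\mu\asymp\|A_u^NM\mu\|^2+\|\mu\|^2$. The $r$ singular values of $A_u^NM$ are comparable to those of $A_u^N$, so the min-max principle gives the eigenvalue estimates. Since $\|E\|^2\le ch_1$, we have $h_1^2\le L_\Phi^2\le h_1^2+2\|E\|^2+\epsilon^2\le(h_1+c)^2$.

3) The input $\nu=-M^T(MM^T)^{-1}x^u$ has $e(\nu,x)=0$ and $\|\nu\|\le c\|x\|$. Now use $f(Sx,x)\le f(\nu,x)$ and 1). ∎

We call $h_1,\dots,h_r$ the *outliers* and the other eigenvalues the *bulk*.

## IV. Local Stability of the Coupled System

This section treats the held warm start. We allow positive steps $\alpha_1,\dots,\alpha_\ell$ that repeat at every sample, and set $p(h)=\prod_j(1-\alpha_jh)$.

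Near the origin, the primal projection is inactive. Since $d>0$, the multipliers vanish after one iteration and stay zero. Writing $\mu(k)$ for the primal part of $z_k$, system (3) becomes
$$\mu(k)=p(H)\mu(k-1)+(I-p(H))Sx_k,\qquad x_{k+1}=Ax_k+B\Xi\mu(k). \tag{5}$$
The origin of (3) is therefore locally exponentially stable (LES) if (5) is Schur, and unstable if (5) has an eigenvalue outside the closed unit disc. Substituting $x_k=\zeta^kx$ and $\mu(k)=\zeta^k\mu$ shows that a number $\zeta\ne0$ outside the spectrum of $p(H)$ is an eigenvalue exactly when
$$\det\big(\zeta I-A-B\Xi\psi_\zeta(H)S\big)=0,\qquad \psi_\zeta(h)=\frac{\zeta(1-p(h))}{\zeta-p(h)}. \tag{6}$$

### A. Resolving the Outliers Is Sufficient

**Theorem 1.** *There exist $\delta>0$ and $N_0$ such that the origin of (3), with the held warm start, is LES whenever*
$$N\ge N_0,\qquad \tau\le\delta,\qquad |p(h_i)|\le\delta\ \text{ for } i=1,\dots,r .$$

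*Proof:* Suppose not. Then there is a sequence of instances with $N\to\infty$, $\tau\to0$ and $\max_{i\le r}|p(h_i)|\to0$, each with an eigenvalue $|\zeta|\ge1$ of (5). All limits refer to this sequence or its subsequences. The estimates of Lemma 1 extend to complex vectors.

*Step 1: reduction to a complex input weight.* On the bulk, $1-p(h)=\tau h(1+O(\tau))$. Hence $\|p(H)\|<1$ eventually, and (6) applies. Put $\omega=1-1/\zeta$, so that $\operatorname{Re}\omega\ge0$, $|\omega|\le2$ and
$$\psi_\zeta(h)=\Big(1+\frac{\omega\, p(h)}{1-p(h)}\Big)^{-1}.$$
On the outliers, $\psi_\zeta\to1$. On the bulk, $\psi_\zeta(h)=h/(h+\theta s_0)$, where $s_0=\omega/\tau$ and $\theta=\theta(h)=1+O(\tau)$ is real. This differs from $h/(h+s_0)$ by at most $|1-\theta|$, because $|h+\theta s_0|\ge h$ and $|h+s_0|\ge|s_0|$.

Let $s=s_0$ if $|s_0|\le\underline\sigma$, and $s=\underline\sigma s_0/|s_0|$ otherwise. On the bulk, replacing $s_0$ by $s$ changes $h/(h+s_0)$ by at most $c/\underline\sigma$. On the outliers, $|1-h/(h+s)|\le c/\underline\sigma$. Therefore
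$$\|\psi_\zeta(H)-H(H+sI)^{-1}\|\to0 .$$
Take a unit null vector $x$ of the matrix in (6), and let $\nu=H(H+sI)^{-1}Sx$. Then $\|\nu\|\le c$ and
$$H\nu+Gx+s\nu=0,\qquad \zeta x=Ax+B\nu_0+o(1). \tag{7}$$
In particular, $\zeta$ is bounded. Since $h|s|^2/|h+s|^2\le|s|$, we have $\|\nu-Sx\|_H^2\le c|s|$. Equation (4) and Lemma 1 give
$$f(\nu,x)\le c(1+|s|),\qquad \|e(\nu,x)\|^2\le c(1+\underline\sigma)/\underline\sigma^2\to0. \tag{8}$$

*Step 2: the infinite-horizon limit.* Pad $\nu$ with zeros. Pass to a subsequence along which $x\to\bar x$, $\zeta\to\bar\zeta$, $\nu\to\bar\nu$ weakly in the square-summable sequences, and
$$(1,s)/(1+|s|)\to(a,b),\qquad a\ge0,\quad \operatorname{Re}b\ge0,\quad a+|b|=1 .$$
Let $M_\infty$ be the infinite-horizon version of $M$. Let $\mathcal V$ be the space of pairs $(x,\mu)$ with $\mu$ square summable and $x^u+M_\infty\mu=0$. For such a pair, $\xi_i^u=-\sum_{j\ge i}A_u^{i-j-1}B_u\mu_j$, so the trajectory is square summable and depends continuously on the pair. By (8), $X:=(\bar x,\bar\nu)\in\mathcal V$.

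For $(x,\mu)\in\mathcal V$ with trajectory $\xi$, and $w\in\ker M_\infty$ with trajectory $\xi^w$ from the zero state, define
$$\mathcal B\big((x,\mu),w\big)=\sum_{i\ge0}\Big[a\big((\xi_i^w)^*Q\xi_i+w_i^*R\mu_i\big)+b\,w_i^*\mu_i\Big].$$
We claim that $\mathcal B(X,w)=0$ for all $w\in\ker M_\infty$.

First let $w$ have finite support, so that $f(w,0)$ is bounded in $N$. Multiply the first equation of (7) by $w^*/(1+|s|)$. The term $w^*(H\nu+Gx)$ is the sesquilinear form of the cost, evaluated on the two trajectories. There are two cases.

- If $a=0$, then $|s|\to\infty$. By Cauchy–Schwarz and (8), this term is $O(\sqrt{1+|s|})$, so it disappears after the division.
- If $a>0$, then (8) bounds the trajectories of $(x,\nu)$ in norm. They converge stagewise, hence weakly, to that of $X$. The terminal term vanishes because $\xi_N^w\to0$.

In both cases the limit is $\mathcal B(X,w)=0$. Finitely supported elements are dense in $\ker M_\infty$: truncate, then correct the first $n$ stages using controllability. This proves the claim.

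*Step 3: time invariance.* Let $J\bar\nu=(\bar\nu_1,\bar\nu_2,\dots)$. By (7), advancing $X$ by one step gives $X^+=(\bar\zeta\bar x,J\bar\nu)\in\mathcal V$. Delaying $w\in\ker M_\infty$ by one step keeps it in the kernel and delays its trajectory. Hence $\mathcal B(X^+,w)=0$ for all such $w$.

Now $X^+-\bar\zeta X=(0,w)$ with $w=J\bar\nu-\bar\zeta\bar\nu\in\ker M_\infty$. Thus $\mathcal B((0,w),w)=0$. If $a>0$, the real part of this identity and $R\succ0$ give $w=0$. If $a=0$, then $|b|=1$ gives $w=0$.

It follows that $\bar\nu_i=\bar\zeta^i\bar\nu_0$. Since $|\bar\zeta|\ge1$ and $\bar\nu$ is square summable, $\bar\nu=0$. Then $\bar x^u=0$ by the definition of $\mathcal V$, and $\bar\zeta\bar x^s=A_s\bar x^s$ forces $\bar x^s=0$. This contradicts $\|\bar x\|=1$. ∎

### B. Resolving the Smallest Outlier Is Necessary

**Theorem 2.** *There exists $\delta>0$ such that the origin of (3), with the held warm start and a constant step $\alpha\le2/L_\Phi$, is unstable whenever $\tau\underline\sigma^2\le\delta$.*

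*Proof:* Take any sequence of instances with $\tau\underline\sigma^2\to0$. It suffices to find an unstable subsequence.

On the spectrum of $H$ we have $|p|\le1$ and $|1-p(h)|\le\min\{2,\tau h\}\le\sqrt{2\tau h}$. Hence, for $|\zeta|>1$,
$$|\psi_\zeta(h)|\le\frac{|\zeta|}{|\zeta|-1}\min\{2,\sqrt{2\tau h}\}. \tag{9}$$
By Montel's theorem, a subsequence of the functions $B\Xi\psi_\zeta(H)S$ converges locally uniformly on $|\zeta|>1$ to an analytic $K(\zeta)$. This limit is bounded at infinity, so $\det(\zeta I-A-K(\zeta))$ is not identically zero. By Hurwitz's theorem and (6), it is enough to find a zero of this determinant.

Choose unit vectors $x$ with $x^s=0$ and $\|A_u^Nx^u\|=\underline\sigma$, and assume $x\to\bar x$. For each fixed $j\ge0$, (4) and Lemma 1 give
$$\|SA^jx\|_H^2\le2f(0,A^jx)\le c\|A_u^j\|^2\underline\sigma^2 .$$
By (9), $\psi_\zeta(H)SA^jx\to0$. Thus $K(\zeta)$ vanishes on the span of $\bar x,A\bar x,A^2\bar x,\dots$, which is a nonzero invariant subspace of the unstable subspace. Its complexification contains an eigenvector of $A$. The corresponding eigenvalue is the required zero. ∎

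Let $\ell^*(N)$ be the least $\ell$ for which some constant step $\alpha\le2/L_\Phi$ makes the origin LES with the held warm start.

**Corollary 1.** *For all sufficiently large $N$:*

1. *We have $\ell^*(N)\asymp\chi_N$. The step $\alpha=1/L_\Phi$ gives LES for every $\ell$ with $c\chi_N\le\ell\le L_\Phi/c$.*
2. *If $r=1$, this step gives LES for every $1\le\ell\le L_\Phi/c$. In particular, $\ell^*(N)=1$.*
3. *For any $r$, the $r$ steps $1/h_1,\dots,1/h_r$ give LES.*

*Proof:* Theorem 2 and $\alpha\le c/\bar\sigma^2$ give $\ell^*\ge\chi_N/c$. For $\alpha=1/L_\Phi$, the outliers satisfy $0\le p(h_i)\le\exp(-\ell h_r/L_\Phi)$, and $L_\Phi/h_r\asymp\chi_N$. Theorem 1 then applies in the stated range, which is nonempty because $L_\Phi/\chi_N\asymp\underline\sigma^2\to\infty$. If $r=1$, then $0\le p(h_1)\le1-h_1/L_\Phi\to0$. In 3), $p$ vanishes on the outliers and $\tau\le r/h_r\to0$. ∎

**Remark 2.** Item 3) uses Richardson's classical choice of reciprocal eigenvalues as steps, and presumes exact arithmetic. Theorem 1 claims no decay rate or radius of attraction that is uniform in $N$.

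### C. Influence of the Step Size

The step selected in [1] is $2/(L_\Phi+\eta_\Phi)$, with $\eta_\Phi=\min\{h_{Nm},\epsilon\}$. It damps the largest outlier very weakly, and with one unstable pole this is the only direction that stabilizes the plant.

**Proposition 1.** *Let $r=1$ and $\alpha=2/(L_\Phi+\eta_\Phi)$, and use the held warm start. There exist $\delta>0$ and $N_0$ such that the origin is unstable whenever $N\ge N_0$ and $\ell\le\delta L_\Phi$.*

*Proof:* Take a sequence with $N\to\infty$ and $\tau\to0$, and define $K(\zeta)$ as in the proof of Theorem 2. By Lemma 1, $1-\alpha h_1=-1+O(\alpha)$. Hence $p(h_1)\to\theta\in\{-1,1\}$ along a subsequence. By (9), $\psi_\zeta\to0$ on the bulk. With $\phi$ a unit eigenvector for $h_1$, a further subsequence gives
$$K(\zeta)=\frac{\zeta(1-\theta)}{\zeta-\theta}K_0,\qquad K_0=\lim B\Xi\phi\phi^TS .$$
If $x^u=0$, then $|\phi^TSx|^2\le2f(0,x)/h_1\to0$. So only the first column of $K_0$ can be nonzero, and $\zeta I-A-K(\zeta)$ is block triangular. Its first diagonal entry, multiplied by $\zeta-\theta$, is a monic quadratic with constant term $\theta A_u$. Since $|\theta A_u|>1$, this quadratic has a root with $|\zeta|>1$. Hurwitz's theorem completes the proof. ∎

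## V. Stability with Active Constraints

In this section the step is constant, with $\alpha\le1/L_\Phi$. Warm starts satisfy $\mu\in\mathcal U^N$ and $\lambda\ge0$, and all applied inputs lie in $\mathcal U$. Fix $b_0>0$ such that $\mathcal U$ contains the ball of radius $2b_0$.

Let $\mathcal C_N$ be the set of $x$ for which $e(\nu,x)=0$ has a solution $\nu\in\mathcal U^N$. The union $\mathcal C$ of these sets is the null controllable region [13]. No admissible input steers a state outside $\mathcal C$ to the origin. Controllability gives $\mathcal C_N\subset\operatorname{int}\mathcal C_{N+n}$, so each compact subset of $\mathcal C$ lies in a single $\mathcal C_N$.

### A. Progress Within One Sample

**Lemma 2.** *Let $\tau\le\tau_0:=\min\{1,1/(3c_0)\}$, and run (2) from $(\mu^0,\lambda^0)$ with $x$ fixed. For any $\nu\in\mathcal U^N$, put $\Delta=\|\mu^0-\nu\|$ and $\Omega^2=f(\nu,x)+\|\lambda^0\|^2$. Then $\lambda^\ell\le\lambda^0+g$ for some $g\ge0$, and*
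$$\|\mu^\ell-\mu^0\|+\|g\|\le c(\Delta+\sqrt\tau\,\Omega). \tag{10}$$
*If also $\tau\le1/N$, then*
$$\|e(\mu^\ell,x)\|\le\frac{c}{\underline\sigma\sqrt\tau}\big(\Delta+\sqrt{\tau N}\,\Omega\big). \tag{11}$$

*Proof:* Omit the argument $x$. Write $f^j=f(\mu^j)$, $y^j=y(\mu^j)$, $\Lambda=\max_{j\le\ell}\|\lambda^j\|$ and $\Sigma=\alpha\sum_{j=0}^{\ell}f^j$.

The primal update is a projected gradient step on the convex function $\varphi_j=f+(\lambda^j)^Ty$, with $\alpha\le1/h_1$. The standard inequality for such a step [14, Lemma 2.3] is
$$\|\mu^{j+1}-\nu\|^2+2\alpha\varphi_j(\mu^{j+1})\le\|\mu^j-\nu\|^2+2\alpha\varphi_j(\nu). \tag{12}$$
Lemma 1 gives $2|\lambda^Ty|\le f+c_0\|\lambda\|^2$. Summing (12), we obtain for $t\le\ell$
$$\|\mu^t-\nu\|^2+\alpha\sum_{j=1}^tf^j\le\Delta^2+\tau\big(3f(\nu)+2c_0\Lambda^2\big). \tag{13}$$
Also $f^0\le2f(\nu)+h_1\Delta^2$, so
$$\Sigma\le2\Delta^2+\tau\big(5f(\nu)+2c_0\Lambda^2\big).$$

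The dual update satisfies $0\le\lambda^{j+1}\le\lambda^j+\alpha|y^j|$. Put $g=\alpha\sum_{j<\ell}|y^j|$. Then $\lambda^j\le\lambda^0+g$, and Cauchy–Schwarz gives $\|g\|^2\le c_0\tau\Sigma$. Hence $\Lambda^2\le2\|\lambda^0\|^2+2c_0\tau\Sigma$. Since $4c_0^2\tau^2\le4/9$, substitution yields
$$\Sigma\le c(\Delta^2+\tau\Omega^2). \tag{14}$$
Together with (13), this proves (10).

For (11), choose $j_0\ge1$ with $f^{j_0}\le\Sigma/\tau$, and let $\bar f=\max_{j_0\le j\le\ell}f^j$. Taking $\nu=\mu^j$ in (12) gives $f^{j+1}-f^j\le(\lambda^j)^T(y^j-y^{j+1})$. Summation by parts then gives, for $t\ge j_0$,
$$f^t\le f^{j_0}+(\lambda^{j_0})^Ty^{j_0}-(\lambda^t)^Ty^t+\sum_{j=j_0}^{t-1}(\lambda^{j+1}-\lambda^j)^Ty^{j+1}.$$
Each component of $\lambda^j$ is nonnegative and increases by at most $g_i$ in total. Its total variation is therefore at most $\lambda_i^0+2g_i$. There are at most $cN$ components, so
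$$\bar f\le\Sigma/\tau+c\sqrt N\,\|\lambda^0+2g\|\sqrt{\bar f}.$$
Using (14) and $\tau N\le1$, we get $f^\ell\le\bar f\le c(\Delta^2/\tau+N\Omega^2)$. Finally, $\underline\sigma^2\|e(\mu^\ell,x)\|^2\le cf^\ell$ by Lemma 1. ∎

Let $\Delta(\mu,x)$ be the distance from $\mu$ to $\{\nu\in\mathcal U^N:e(\nu,x)=0\}$. The next lemma says that a plan of bounded energy always has room for a small correction.

**Lemma 3.** *For each $\varrho>0$ there is $c_\varrho$ with the following property. If $N\ge c_\varrho$, $\mu\in\mathcal U^N$, $\|\mu\|\le\varrho$ and $\|e(\mu,x)\|\le1/c_\varrho$, then $\Delta(\mu,x)\le c_\varrho\|e(\mu,x)\|$.*

*Proof:* Divide the horizon into blocks of $n$ stages. On one of the first $\lfloor\varrho^2/b_0^2\rfloor+1$ blocks, $\mu$ has norm at most $b_0$. The corresponding columns of $M$ have full row rank, with a right inverse bounded in terms of $\varrho$. Cancel $e(\mu,x)$ using that block. The result is admissible if the correction has norm at most $b_0$. ∎

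### B. Region of Attraction

**Theorem 3.** *Use the shifted warm start, and let $\mathcal K\subset\mathcal C$ be compact. There exist $C$ and $N_0$ such that, whenever*
$$N\ge N_0,\qquad C\underline\sigma^{-2}\le\tau\le N^{-4},$$
*the origin of (3) is LES, and every trajectory with $x_0\in\mathcal K$ and $\hat z_0=0$ satisfies*
$$\|x_k\|+\|z_k\|\le C\,2^{-k/N}\|x_0\| .$$

*Proof:* Write $z_k=(\mu(k),\lambda(k))$ and $\hat z_k=(\hat\mu(k),\hat\lambda(k))$. Define
$$\Delta_k=\Delta(\hat\mu(k),x_k),\qquad w_k=\|\hat z_k\|+\|x_k^s\|,\qquad v_k=\Delta_k+N^{-3/2}w_k,$$
and set $\gamma=1/(\underline\sigma\sqrt\tau)$ and $\vartheta=2^{-1/N}$. Fix $\bar V$. We show that, for large $N$ and small $\gamma$, every initial condition with $V:=\Delta_0+w_0\le\bar V$ satisfies
$$\|x_k\|+\|z_k\|\le cV\vartheta^k. \tag{15}$$
This implies the theorem. For cold starts in $\mathcal K$, Lemma 3 and the inclusion of $\mathcal K$ in a fixed $\mathcal C_{N'}$ bound $V$ by a multiple of $\|x_0\|$. Near the origin, Lemma 3 gives $V\le c(\|x_0\|+\|\hat z_0\|)$.

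*One sample.* Suppose that $\Delta_k$ is finite, and apply Lemma 2 with the point $\nu$ that attains it. Lemma 1 gives $\Omega\le c(\Delta_k+w_k)$. The shift satisfies
$$e(J\mu,Ax+B\mu_0)=A_ue(\mu,x).$$
Therefore (10) and (11) give $0\le\lambda(k)\le\hat\lambda(k)+g_k$ and
$$\|\mu(k)-\hat\mu(k)\|+\|g_k\|\le cv_k,\qquad \|e(\hat\mu(k+1),x_{k+1})\|\le c\gamma v_k. \tag{16}$$

*Induction.* Let $W=2c_1V$, with $c_1\ge1$ chosen below. Suppose that
$$w_j\le W\vartheta^j\quad(0\le j\le k),\qquad \Delta_j\le v_{j-1}/4\quad(1\le j\le k). \tag{17}$$
This holds for $k=0$. Since $\vartheta\ge1/2$, it implies
$$v_j\le4^{-j}V+2N^{-3/2}W\vartheta^j\qquad(j\le k). \tag{18}$$
The map $J$ preserves order, has norm at most one, and satisfies $J^N=0$. Thus (16), (18) and $\vartheta^{-N}=2$ give, for $j\le k$,
$$\|z_j\|\le\|J^j\hat z_0\|+c\sum_{i=\max\{0,j-N+1\}}^{j}v_i\le c\big(V+N^{-1/2}W\big)\vartheta^j. \tag{19}$$
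For large $N$, $\vartheta$ exceeds the spectral radius of $A_s$ by a fixed margin. The stable state then obeys a bound of the same form at time $k+1$, so
$$w_{k+1}\le c_1\big(V+N^{-1/2}W\big)\vartheta^{k+1}.$$
Here $c_1$ does not depend on $k$, $W$ or $\bar V$. For $N\ge4c_1^2$, the right side is at most $W\vartheta^{k+1}$.

In particular, $\|\hat\mu(k+1)\|\le\varrho:=2c_1\bar V$. By (18), $v_k\le(1+4c_1)\bar V$. If $\gamma$ is small enough in terms of $\bar V$, then (16) and Lemma 3 give
$$\Delta_{k+1}\le c\,c_\varrho\gamma v_k\le v_k/4. \tag{20}$$
This closes the induction.

Finally, the point $\nu$ attaining $\Delta_k$ satisfies $x_k^u=-M\nu$. Hence $\|x_k^u\|\le c(\Delta_k+w_k)$, and (15) follows from (17)–(19). ∎

### C. Lower Bounds for Attraction and for State Constraints

**Theorem 4.** *Use either warm start, with $\hat z_0=0$.*

1. *For each $b>0$ there is $\delta>0$ such that, if $\tau\underline\sigma^2\le\delta$, some trajectory with $\|x_0\|=b$ diverges.*
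2. *Suppose that $x_0^u=0$ and $A^tx_0\notin\mathcal X$ for some $t$. There is $\delta>0$, independent of $N$, such that $x_t\notin\mathcal X$ whenever $\ell\le\delta L_\Phi$.*

*Proof:* In both cases we may take $\delta$ small enough that $\tau\le\tau_0$. Put
$$\beta=\sqrt\tau\,\big(\|A_u^Nx_0^u\|+\|x_0^s\|\big).$$
We claim that, for each fixed $k$ and all sufficiently small $\beta$,
$$\|\hat z_k\|+\|x_k-A^kx_0\|=O(\beta), \tag{21}$$
with constants that depend on $k$ but not on $N$.

The claim is trivial for $k=0$. Assume it for $k$, and take
$$\nu=-M^T(MM^T)^{-1}(x_k^u-A_u^kx_0^u).$$
Then $\nu=O(\beta)$ is admissible, and $e(\nu,x_k)=A_u^kx_0^u$. Lemma 1 gives $\Delta+\sqrt\tau\,\Omega=O(\beta)$ in Lemma 2. So $z_k=O(\beta)$ by (10), and (21) follows for $k+1$.

1) Choose $x_0^s=0$, $\|x_0\|=b$ and $\|A_u^Nx_0^u\|=b\underline\sigma$. Then $\beta\le b\sqrt\delta$. Let $\bar b=\sup_{u\in\mathcal U}\|u\|\sum_{j\ge1}\|A_u^{-j}B_u\|$, and fix $k$ with $b/\|A_u^{-k}\|\ge\bar b+2$. For small $\delta$, (21) gives $\|x_k^u\|\ge\bar b+1$. Whatever admissible inputs follow, $\|A_u^{-j}x^u_{k+j}\|\ge1$ for all $j$. The state therefore diverges.

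2) Here $\tau\le\delta$ and $\beta\le\sqrt\delta\|x_0\|$. The conclusion follows from (21), because $\mathcal X$ is closed. ∎

**Corollary 2.** *Let $\mathcal K\subset\mathcal C$ be a compact neighborhood of the origin. Consider the least $\ell$ for which some step $\alpha\le1/L_\Phi$ makes the shifted scheme converge to the origin from every cold start in $\mathcal K$. For large $N$, this number lies between two positive multiples of $\chi_N$, with constants that depend on $\mathcal K$.*

*Proof:* The lower bound is Theorem 4.1 with $L_\Phi\asymp\bar\sigma^2$. For the upper bound, take $\alpha=1/L_\Phi$ and $\ell=\lceil CL_\Phi/\underline\sigma^2\rceil$ in Theorem 3. Then $\tau$ is exponentially small, so $\tau\le N^{-4}$ for large $N$. ∎

The last result identifies the controller that operates between the two thresholds.

**Proposition 2.** *Let $\nu^\circ=-M_\infty^T(M_\infty M_\infty^T)^{-1}x_0^u$ be the stabilizing input of minimum energy, and suppose that $\|\nu^\circ\|<b_0$. Use the shifted warm start with $\hat z_0=0$. If $N\to\infty$ with $\tau\le N^{-4}$ and $\tau\underline\sigma^2\to\infty$, then $u_k\to\nu_k^\circ$ for every $k$. The limit does not depend on $Q$, $R$, $P$, $\epsilon$ or the state constraints.*

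*Proof:* In the first sample, use Lemma 2 with $\nu=-M^T(MM^T)^{-1}x_0^u$. This converges to $\nu^\circ$ and is admissible for large $N$. By (13), all iterates satisfy $\|\mu^j\|\le2\|\nu\|+o(1)<2b_0$, so the primal projection is inactive.

For a unit vector $w\in\ker M$, Lemma 1 gives $\|w\|_H+\|Ew\|\le c$. Summing the primal updates yields
$$|w^T\mu(0)|\le c\alpha\sum_{j<\ell}\big(\sqrt{f^j}+\Lambda\big)\le c\big(\sqrt{\tau\Sigma}+\tau\Lambda\big)\to0,$$
uniformly in $w$. Also $M(\mu(0)-\nu)=e(\mu(0),x_0)\to0$ by (11). Since $\nu\perp\ker M$, we get $\mu(0)-\nu\to0$.

Now $\gamma\to0$, so (17) and (20) give $v_k\to0$ for each $k\ge1$. By (16), $\mu(k)-J^k\mu(0)\to0$. ∎

## VI. Examples

### A. Influence of the Pole Locations

Take $B=(1,1)^T$, $Q=I$ and $R=1$. Lemma 1 and Corollary 1 give the following orders for large $N$.

| $A$ | $L_\Phi$ | $\ell^*(N)$ |
|---|---|---|
| $\mathrm{diag}(2,\,0.9)$ | $4^N$ | exactly $1$ |
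| $\mathrm{diag}(2,\,1.1)$ | $4^N$ | $(2/1.1)^{2N}$ |
| $\mathrm{diag}(2,\,1.9)$ | $4^N$ | $(2/1.9)^{2N}$ |
| $\mathrm{diag}(2,\,-2)$ | $4^N$ | bounded |
| $2\times2$ Jordan block at $2$ | $N^24^N$ | $N^4$ |

The first four plants have condition numbers of the same order. Moving the second pole from $1.1$ to $1.9$ makes the plant more unstable, yet reduces the required number of iterations exponentially.

### B. Influence of the State Constraints

Let
$$A=\begin{bmatrix}2&0&0\\0&0&2\\0&0&0\end{bmatrix},\qquad B=Q=R=I,\qquad \mathcal X=[-1,1]^3,\qquad \mathcal U=[-2,2]^3,$$
and $x_0=(0,0,1)$. The input $(0,-2,0)$ reaches the origin in one step, so the MPC problem is feasible. Since $\chi_N=1$, Theorem 3 gives convergence with a number of iterations that is independent of $N$. However, $Ax_0\notin\mathcal X$. By Theorem 4, keeping $x_1$ in $\mathcal X$ from a cold start takes at least order $4^N$ iterations, for every step $\alpha\le1/L_\Phi$.

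**Remark 3.** The cart-pendulum of [1] has a pole at $1$, so it falls outside Assumption 3. Our results establish a gap of the kind reported there, but do not predict those particular iteration counts.

## VII. Conclusion

For unstable plants with no poles on the unit circle and long horizons, the stability threshold of primal-dual TDO-MPC with a well-chosen constant step is of order $\mathrm{cond}(A_u^N)^2$. The full condition number can still be needed to enforce state constraints, or when the step size is tuned to the classical worst-case rate.

Three questions remain open here: the effect of poles on the unit circle, the region of attraction of the held warm start under saturation, and the behavior for iteration counts above the ranges in Theorems 1 and 3.

## References

[1] T. Skibik and M. M. Nicotra, "Analysis of time-distributed model predictive control when using a regularized primal-dual gradient optimizer," *IEEE Control Systems Letters*, vol. 7, 2023.

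[2] D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky, "Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction," *Automatica*, vol. 117, 2020.

[3] A. Zanelli, Q. Tran-Dinh, and M. Diehl, "A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control," *Automatica*, vol. 134, 2021.

[4] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," *IEEE Transactions on Automatic Control*, vol. 67, no. 5, 2022.

[5] S. Richter, C. N. Jones, and M. Morari, "Computational complexity certification for real-time MPC with input constraints based on the fast gradient method," *IEEE Transactions on Automatic Control*, vol. 57, no. 6, 2012.

[6] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Transactions on Automatic Control*, vol. 44, no. 3, 1999.

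[7] C. Feller and C. Ebenbauer, "A stabilizing iteration scheme for model predictive control based on relaxed barrier functions," *Automatica*, vol. 80, 2017.

[8] R. Van Parys, M. Verbandt, J. Swevers, and G. Pipeleers, "Real-time proximal gradient method for embedded linear MPC," *Mechatronics*, vol. 59, 2019.

[9] J. A. Rossiter, B. Kouvaritakis, and M. J. Rice, "A numerically robust state-space approach to stable-predictive control strategies," *Automatica*, vol. 34, no. 1, 1998.

[10] G. C. Goodwin, M. M. Seron, and J. A. De Doná, *Constrained Control and Estimation: An Optimisation Approach*. Springer, 2005.

[11] D. L. Kleinman, "Stabilizing a discrete, constant, linear system with application to iterative methods for solving the Riccati equation," *IEEE Transactions on Automatic Control*, vol. 19, no. 3, 1974.

[12] J. B. Rawlings and K. R. Muske, "The stability of constrained receding horizon control," *IEEE Transactions on Automatic Control*, vol. 38, no. 10, 1993.

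[13] T. Hu and Z. Lin, *Control Systems with Actuator Saturation: Analysis and Design*. Birkhäuser, 2001.

[14] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, no. 1, 2009.
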